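\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RT}{{\cal R}_T(x_0)}
\newcommand{\HS}{{\mathrm{HS}}}
\newcommand{\an}{{\mathsf a}}

\begin{document}

\title{Sharp worst-case estimates of the Kolmogorov $n$-width for reachable sets of bilinear systems with a bounded control operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns single-input bilinear systems in a Hilbert space with a bounded control operator.
We prove that, if a bounded set of controls in $L^2(0,T)$ has Kolmogorov $n$-widths $O(n^{-s})$ with $s>0$, then the widths of the reachable set at time $T$ are at most
$n^{-s-1/2}\exp\bigl((c+o(1))(\log n)^{(2s+1)/(4s+3)}\bigr)$ with an explicit constant $c$.
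Neither the controls nor the time horizon need to be small.
We construct a system with skew-adjoint operators and a set of controls for which equality holds, so that both exponents and the constant $c$ are optimal in the worst case.
The corresponding problem for ellipsoids of controls is also solved.
The estimates are applied to an Euler--Bernoulli beam and to a Schr\"odinger equation.
\end{abstract}

\noindent{\bf Novelty statement.} For the above class of systems, we obtain:
\begin{itemize}
\item a strengthening of the reachable set inequality of Zuyev, Feng, and Benner that needs no smallness condition and yields decay to zero;
\item the decay exponent $s+\frac12$, up to a subpolynomial factor, in place of the exponent $s$ provided by the theory of holomorphic maps;
\item the exact worst-case asymptotics of the logarithm of this factor;
\item the optimal worst-case exponent for a beam actuated along its whole length, in terms of $s$ and the smoothness of the initial state.
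\end{itemize}

\section{Introduction}

The Kolmogorov $n$-width of a reachable set limits the accuracy of every reduced model whose states lie in a linear variety of dimension $n$.
Zuyev, Feng, and Benner~\cite{ZFB} proposed to compare this width with that of the set $K\subset L^2(0,T)$ of admissible controls.
They considered the system $\dot x=(A+uB)x$ in a Hilbert space, where $B$ is bounded and $\|e^{tA}\|\le Me^{\omega t}$.
Let $\RT$ be its reachable set at time $T$, and put
\begin{equation}\label{constants}
C=Me^{\omega T}\|x_0\|,\qquad \kappa=M\|B\|\sqrt T .
\end{equation}
According to~\cite[Theorem~4.1]{ZFB}, if $\|u\|\le R$ on $K$ and $\kappa R<1$, then the affine widths satisfy
\begin{equation}\label{old}
d_n(\RT)\le C\Bigl(\kappa\, d_n(K)+\frac{\kappa^2R^2}{1-\kappa R}\Bigr).
\end{equation}
The right-hand side does not tend to zero, and the decay rate was left open in~\cite{ZFB}.

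A rate can be extracted from general results, since the endpoint map has a holomorphic extension.
If $d_n(K)=O(n^{-s})$, the theorem of Cohen and DeVore~\cite{CD} gives every decay exponent below $s-1$.
The recent theorem of Li and Zhang~\cite{LZ} gives every exponent below $s$, and they show that $O(n^{-s})$ can fail for a holomorphic map.
We prove that endpoint maps do better by half a power.
Namely, if $K$ is bounded and $\limsup n^sd_n(K)\le r$ with $s,r,\kappa>0$, then
\begin{equation}\label{new}
d_n(\RT)\le n^{-s-\frac12}\exp\Bigl((c+o(1))(\log n)^{\frac{2s+1}{4s+3}}\Bigr),\qquad
c=\Bigl(2s+\frac32\Bigr)\bigl(\sqrt{2s}\,\kappa r\bigr)^{\frac2{4s+3}} .
\end{equation}
For all values of the parameters, equality holds in~\eqref{new} for a suitable system and a suitable set $K$.

Section~\ref{sec_aux} contains the definitions and three lemmas.
In Section~\ref{sec_nonlinear}, we estimate the widths of images under operators with Hilbert--Schmidt Taylor coefficients.
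The main results, Theorems~\ref{thm_upper} and~\ref{thm_lower}, are stated in Section~\ref{sec_bilinear}, where the Volterra series is shown to define such an operator.
The extremal system is constructed in Section~\ref{sec_extremal}.
Sections~\ref{sec_beam} and~\ref{sec_schr} treat the two examples of~\cite{ZFB}.

\section{Notation and auxiliary lemmas}\label{sec_aux}

For a nonempty subset $K$ of a Hilbert space $X$ and $n\ge0$, we follow~\cite{ZFB} in writing
$$
d_n(K)_X=\inf_W\,\sup_{x\in K}\,\inf_{w\in W}\|x-w\|,
$$
where $W$ runs over the affine subspaces of dimension at most $n$.
The infimum over linear subspaces is denoted by $D_n(K)_X$. We omit the subscript when the space is clear.
Thus $D_0(K)=\sup_{x\in K}\|x\|$ and $D_{n+1}\le d_n\le D_n$.
For a bounded linear operator $G$, the definitions give
\begin{equation}\label{rules}
d_{n+m}(K_1+K_2)\le d_n(K_1)+d_m(K_2),\qquad d_n(GK)\le\|G\|\,d_n(K),
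\end{equation}
and the same holds for $D_n$.
For an ellipsoid centered at zero, $d_n$ and $D_n$ are equal to its $(n+1)$-th largest semi-axis (see~\cite{Pinkus}).

In a complex space, the widths defined with complex subspaces do not exceed those defined with real subspaces.
We prove the upper bounds for real subspaces and the lower bound of Section~\ref{sec_extremal} for complex ones, so the results hold under either convention.
The Hilbert--Schmidt norm is denoted by $\|\cdot\|_\HS$, and $u_i=\langle u,e_i\rangle$ are the coordinates of $u$ in the orthonormal basis $(e_i)$ under consideration.

\begin{lemma}\label{lem_HS}
Let $P_k:E_k\to Y$, $k\ge1$, be Hilbert--Schmidt operators between Hilbert spaces, let $\varepsilon_k\ge0$, and let $h=\sum_k\varepsilon_k\|P_k\|_\HS<\infty$. Then
$$
D_m\Bigl(\Bigl\{\sum_kP_kv_k\,\Big\vert\,\|v_k\|\le\varepsilon_k\text{ for all }k\Bigr\}\Bigr)\le\frac h{\sqrt{m+1}}\quad\text{for each }m\ge0.
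$$
\end{lemma}

\begin{proof}
We discard the indices with $\varepsilon_k\|P_k\|_\HS=0$ and put $\alpha_k=(\varepsilon_k/\|P_k\|_\HS)^{1/2}$.
The operator $P:(y_k)\mapsto\sum_k\alpha_kP_ky_k$ on $\bigoplus_kE_k$ has $\|P\|_\HS^2=h$, so its $(m+1)$-th singular value is at most $\sqrt{h/(m+1)}$.
Moreover, $\sum_kP_kv_k$ is the image under $P$ of the vector $(v_k/\alpha_k)$, whose norm is at most $\sqrt h$.
\end{proof}

The optimal subspaces of a set need not be nested, and nesting them would spoil the constant in~\eqref{new}.
We avoid this by averaging their projections and using a majorization argument of Ky Fan type.

\begin{lemma}\label{lem_ell}
Let $K$ be a bounded subset of a finite-dimensional Euclidean space, let $s'>\tau>0$, and let
$$
\sum_{j\ge0}\bigl((j+1)^{2s'}-j^{2s'}\bigr)D_j(K)^2\le\rho^2 .
$$
Then there are an orthonormal basis and numbers $\lambda_i\ge1$ such that
$$
\sum_i\lambda_iu_i^2\le\rho^2\quad\text{for all }u\in K,\qquad \sum_i\lambda_i^{-1/(2\tau)}\le\sum_{i=1}^\infty i^{-s'/\tau}.
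$$
\end{lemma}

\begin{proof}
Let $d$ be the dimension. For $0\le j<d$, let $\Pi_j$ be the orthogonal projection onto a $j$-dimensional subspace that attains $D_j(K)$; such a subspace exists by compactness. Put
$$
\mu_j=(j+1)^{2s'}-j^{2s'},\qquad G=\sum_{j<d}\mu_j(I-\Pi_j).
$$
Then $G\ge I$ and $\langle Gu,u\rangle\le\rho^2$ on $K$. We take an orthonormal eigenbasis of $G$ with eigenvalues $\lambda_1\le\dots\le\lambda_d$.
If $E$ is the projection onto the span of the first $l$ eigenvectors, then $\operatorname{tr}(E\Pi_j)\le\min\{l,j\}$, and hence
\begin{equation}\label{major}
\sum_{i\le l}\lambda_i=\operatorname{tr}(EG)\ge\sum_{j<l}\mu_j(l-j)=\sum_{i\le l}i^{2s'},\qquad l=1,\dots,d.
\end{equation}
The function $\varphi(y)=y^{-1/(2\tau)}$ is convex and decreasing, so
$$
\sum_{i\le d}\bigl(\varphi(i^{2s'})-\varphi(\lambda_i)\bigr)\ge\sum_{i\le d}|\varphi'(\lambda_i)|\,(\lambda_i-i^{2s'}).
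$$
The numbers $|\varphi'(\lambda_i)|$ are nonincreasing. Summation by parts and~\eqref{major} therefore show that the last sum is nonnegative.
\end{proof}

\begin{lemma}\label{lem_count}
Let $q,N\ge2$ be integers, and let $\Lambda=\log Z-q\log N\ge1$.
The family ${\cal S}$ of all $q$-element sets $S\subset\{N,N+1,\dots\}$ with $\prod_{i\in S}i\le Z$ satisfies
$$
q!\,|{\cal S}|\ge\frac{Z(\Lambda-1)^{q-1}}{e\,(q-1)!}-\frac{q^2Z(1+\log Z)^q}N .
$$
\end{lemma}

\begin{proof}
By rounding coordinates down, we see that the number of ordered $q$-tuples of integers $\ge N$ with product at most $Z$ is at least
$$
\operatorname{vol}\{y\in[N,\infty)^q\,\vert\,y_1\cdots y_q\le Z\}=N^q\int_0^\Lambda\frac{e^vv^{q-1}}{(q-1)!}\,dv\ge\frac{Z(\Lambda-1)^{q-1}}{e\,(q-1)!}.
$$
The number of these tuples in which two prescribed entries equal $i$ is at most
$Zi^{-2}\bigl(\sum_{j\le Z}j^{-1}\bigr)^{q-2}$.
We sum over the $\binom q2$ pairs of positions and use $\sum_{i\ge N}i^{-2}\le2/N$ to remove all tuples with repeated entries.
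\end{proof}

\section{Variation of the $n$-width by operators with Hilbert--Schmidt coefficients}\label{sec_nonlinear}

Let $X$ be a real separable Hilbert space, let $X^{\otimes k}$ be its Hilbert tensor powers, and let $Y$ be a Hilbert space.
We say that $F:X\to Y$ belongs to the class ${\cal P}(C,\kappa)$ if
\begin{equation}\label{class}
F(u)=\ell_0+\sum_{k=1}^\infty P_ku^{\otimes k},\qquad \ell_0\in Y,\qquad \|P_k\|_\HS\le C\,\frac{\kappa^k}{k!},
\end{equation}
with real-linear operators $P_k:X^{\otimes k}\to Y$. Such an $F$ is Lipschitz on bounded sets.

\begin{theorem}\label{thm_bounded}
Let $F\in{\cal P}(C,\kappa)$, and let $\|u\|\le R$ on a nonempty set $K\subset X$. Then
\begin{equation}\label{est_bounded}
d_{n+m}(F(K))\le\frac C{\sqrt{m+1}}\bigl(\kappa\,d_n(K)+e^{\kappa R}-1-\kappa R\bigr)\quad\text{for all }n,m\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Let $\varepsilon_1>d_n(K)$. There is an affine subspace $W$ of dimension at most $n$ such that each $u\in K$ has the form $w+v_1$ with $w\in W$ and $\|v_1\|\le\varepsilon_1$. Then
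$$
F(u)=(\ell_0+P_1w)+\Bigl(P_1v_1+\sum_{k\ge2}P_ku^{\otimes k}\Bigr).
$$
The first summand lies in $\ell_0+P_1W$. To the second one we apply Lemma~\ref{lem_HS} with $\varepsilon_k=R^k$ for $k\ge2$, and then we let $\varepsilon_1\to d_n(K)$.
\end{proof}

To exploit the decay of $d_n(K)$ in the nonlinear terms as well, we retain the most significant monomials, as is done in~\cite{CD}.
They are counted by means of an Euler product, a device known in number theory as Rankin's trick.
The gain of half a power comes from applying Lemma~\ref{lem_HS} to the discarded monomials.

\begin{lemma}\label{lem_rankin}
Let $F\in{\cal P}(C,\kappa)$ and $\tau>0$. Assume that $\sum_ib_i^{-2\tau}u_i^2\le R^2$ on $K$ for some orthonormal basis of $X$ and some summable sequence $b_i\in(0,1)$. Then
$$
d_{n+m}(F(K))\le\frac{Ce^{\kappa R}}{n^\tau\sqrt{m+1}}\prod_i(1-b_i)^{-\tau}\quad\text{for all }n\ge1,\ m\ge0.
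$$
\end{lemma}

\begin{proof}
Put $\delta=n^{-1}\prod_i(1-b_i)^{-1}$, and call a multiset of indices $\{i_1,\dots,i_k\}$ heavy if $b_{i_1}\cdots b_{i_k}\ge\delta$.
The sum of these products over all finite multisets is $n\delta$, so at most $n$ multisets are heavy.
In the expansion
$$
u^{\otimes k}=\sum_{i_1,\dots,i_k}u_{i_1}\cdots u_{i_k}\,e_{i_1}\otimes\dots\otimes e_{i_k},
$$
all orderings of a multiset have the same coefficient. Hence each heavy multiset contributes to $F(u)$ a multiple of one fixed vector.
Let $v_k$ be the sum of the terms that are not heavy. For $u\in K$,
$$
\|v_k\|^2\le\delta^{2\tau}\sum_{i_1,\dots,i_k}\prod_{j=1}^kb_{i_j}^{-2\tau}u_{i_j}^2\le\delta^{2\tau}R^{2k}.
$$
Thus $F(u)-\sum_kP_kv_k$ lies in a fixed affine subspace of dimension at most $n$, and Lemma~\ref{lem_HS} applies with $\varepsilon_k=\delta^\tau R^k$ and $h\le C\delta^\tau e^{\kappa R}$.
\end{proof}

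Let $s,r>0$. We consider two kinds of nonempty sets $K\subset X$, labeled by $\gamma\in\{0,\frac12\}$:
\begin{itemize}
\item $K$ is of {\em type} $(s,r,\frac12)$ if it is bounded and $\limsup_{n\to\infty}n^sd_n(K)\le r$;
\item $K$ is of {\em type} $(s,r,0)$ if, for some orthonormal basis, it lies in an ellipsoid $\{\sum_iu_i^2/\alpha_i^2\le1\}$ with $\alpha_i>0$ and $\limsup_{i\to\infty}i^s\alpha_i\le r$.
\end{itemize}
For $\kappa>0$, we put
\begin{equation}\label{Phi}
Q_\gamma(n)=\bigl((2s)^\gamma\kappa r(\log n)^{s+\gamma}\bigr)^{\frac1{2s+1+\gamma}},\qquad \Phi_\gamma(n)=(2s+1+\gamma)\,Q_\gamma(n).
\end{equation}
Both functions are constant multiples of $(\log n)^\theta$, where $\theta=\frac{s+\gamma}{2s+1+\gamma}\in(0,\frac12)$.

\begin{theorem}\label{thm_rate}
Let $K$ be of type $(s,r,\gamma)$, and let $F\in{\cal P}(C,\kappa)$ with $\kappa>0$. Then
\begin{equation}\label{est_rate}
d_n(F(K))\le C\,n^{-s-\frac12}\exp\bigl((1+o(1))\Phi_\gamma(n)\bigr)\quad\text{as }n\to\infty .
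\end{equation}
The term $o(1)$ depends only on $K$, $s$, $r$, $\gamma$, and $\kappa$.
\end{theorem}

\begin{proof}
For large $n$, we set $L=\log n$, $Q=Q_\gamma(n)$, and
$$
\eta=\frac QL,\qquad z=\frac{Q^2}L,\qquad \xi=\frac{\gamma Q}{sL},\qquad s'=s(1-\xi),\qquad \tau=\frac{s'}{1+\eta}.
$$
Since $\theta<\frac12$, the numbers $\eta$, $z$, $\xi$ tend to zero.
We first enclose $K$ in an ellipsoid $\{\sum_i\lambda_iu_i^2\le\rho^2\}$ such that
\begin{equation}\label{three}
\kappa\rho z^{-s}\le(1+o(1))Q,\qquad \sum_i\lambda_i^{-1/(2\tau)}\le\frac{1+o(1)}\eta,\qquad \sup_i\lambda_i^{-1/(2\tau)}=O(1).
\end{equation}

If $\gamma=0$, we take $\rho=r$ and $\lambda_i=r^2/\alpha_i^2$. Then $\kappa\rho z^{-s}=Q$, and the third relation holds because $(\alpha_i)$ is bounded.
For each $r'>r$, the sum in~\eqref{three} is at most $O(1)+(r'/r)^{1/\tau}\sum_ii^{-1-\eta}$.
As $\sum_ii^{-1-\eta}\le1+1/\eta$, the second relation follows.

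If $\gamma=\frac12$, then $K$ is precompact. We may replace $K$ by its orthogonal projection onto a finite-dimensional subspace $X'$, and $F$ by its restriction to $X'$.
Indeed, this increases neither $D_j(K)$ nor $\|P_k\|_\HS$, the bound obtained below does not depend on $X'$, and we can pass to the limit by the Lipschitz property of $F$.
We apply Lemma~\ref{lem_ell} with $\rho^2$ equal to the sum in its hypothesis, computed for the original set $K$.
Since $s'/\tau=1+\eta$, this gives the last two relations in~\eqref{three}.
For each $r'>r$, there is a $j_0\ge1$ such that $D_j(K)\le r'(j+1)^{-s}$ for $j\ge j_0$. Hence
$$
\rho^2\le j_0^{2s}D_0(K)^2+r'^2\int_1^\infty2s'y^{2s'-1-2s}\,dy\le O(1)+\frac{r'^2}\xi .
$$
Thus $\rho\le(1+o(1))r\xi^{-1/2}$. The first relation in~\eqref{three} follows, because $\kappa r\xi^{-1/2}z^{-s}=Q$ by~\eqref{Phi}.

In both cases, we apply Lemma~\ref{lem_rankin} with $m=n$, $b_i=z\lambda_i^{-1/(2\tau)}$, and $R=\rho z^{-\tau}\le\rho z^{-s}$.
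By~\eqref{three}, $\sup_ib_i\to0$, and
$$
\kappa R\le(1+o(1))Q,\qquad -\tau\sum_i\log(1-b_i)\le(s+o(1))\frac z\eta=(s+o(1))Q .
$$
Moreover, $\tau\ge s(1-\xi-\eta)$, so that $n^{-\tau}\le n^{-s}e^{(\gamma+s)Q}$. Altogether,
$$
d_{2n}(F(K))\le Cn^{-s-\frac12}e^{(2s+1+\gamma+o(1))Q}.
$$
This implies~\eqref{est_rate}, since the widths are nonincreasing and $Q_\gamma(\lfloor n/2\rfloor)\sim Q_\gamma(n)\to\infty$.
\end{proof}

\section{Bilinear control systems}\label{sec_bilinear}

Let $A$ generate a $C_0$-semigroup on a Hilbert space $H$ with $\|e^{tA}\|\le Me^{\omega t}$, and let $B\ne0$ be a bounded linear operator on $H$.
For a real-valued control $u\in L^2(0,T)$, we denote by $F(u)=x(T)$ the endpoint of the mild solution of
\begin{equation}\label{system}
\dot x(t)=(A+u(t)B)x(t),\qquad x(0)=x_0 .
\end{equation}
The reachable set with controls from $K$ is $\RT=F(K)$.

\begin{theorem}\label{thm_upper}
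Let $T>0$, let $K\subset L^2(0,T)$ be nonempty, and let $C$, $\kappa$ be given by~\eqref{constants}. Then:
\begin{enumerate}
\item[1)] if $\|u\|_{L^2(0,T)}\le R$ on $K$, then, for all $n,m\ge0$,
\begin{equation}\label{main1}
d_{n+m}(\RT)\le\frac C{\sqrt{m+1}}\bigl(\kappa\,d_n(K)+e^{\kappa R}-1-\kappa R\bigr);
\end{equation}
\item[2)] if $K$ is of type $(s,r,\gamma)$, then, as $n\to\infty$,
\begin{equation}\label{main2}
d_n(\RT)\le n^{-s-\frac12}\exp\bigl((1+o(1))\Phi_\gamma(n)\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
As in~\cite{ZFB}, we use the Volterra series, which is obtained by iterating Duhamel's formula. Its kernels are
\begin{equation}\label{kernels}
w_k(\sigma)=e^{(T-\sigma_k)A}Be^{(\sigma_k-\sigma_{k-1})A}B\cdots Be^{\sigma_1A}x_0,\qquad 0\le\sigma_1\le\dots\le\sigma_k\le T .
\end{equation}
We extend $w_k$ to a symmetric function on $[0,T]^k$ and identify $L^2(0,T)^{\otimes k}$ with $L^2([0,T]^k)$.
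Then $F(u)=e^{TA}x_0+\sum_{k\ge1}P_ku^{\otimes k}$, where
\begin{equation}\label{Pk}
P_kv=\frac1{k!}\int_{[0,T]^k}w_k(\sigma)v(\sigma)\,d\sigma,\qquad
\|P_k\|_\HS=\frac1{k!}\Bigl(\int_{[0,T]^k}\|w_k(\sigma)\|^2d\sigma\Bigr)^{1/2}.
\end{equation}
Since $\|w_k(\sigma)\|\le C(M\|B\|)^k$, we have $F\in{\cal P}(C,\kappa)$. It remains to apply Theorems~\ref{thm_bounded} and~\ref{thm_rate}.
\end{proof}

\begin{remark}
For $m=0$, inequality~\eqref{main1} implies~\eqref{old}, because $e^y-1-y\le y^2/(1-y)$ for $0\le y<1$.
For $n=0$, it gives $d_m(\RT)\le C(e^{\kappa R}-1)/\sqrt{m+1}$ for every bounded $K$.
This quantifies the compactness behind the theorem of Ball, Marsden, and Slemrod~\cite{BMS}.
For finite-dimensional systems, a bound of order $m^{-1/2}$ can also be deduced from Redmann's Gramian inequality~\cite[(2.7)]{Redmann}, which involves only the norm of the control.
\end{remark}

\begin{remark}
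For $\gamma=\frac12$, estimate~\eqref{main2} is~\eqref{new}.
The case $\gamma=0$ covers Sobolev balls. For instance, the set $\{\int_0^T(u^2+\dot u^2)dt\le R^2\}$ is of type $(1,r,0)$ with $r=RT/\pi$, and hence
$$
d_n(\RT)\le n^{-3/2}\exp\bigl((3+o(1))(\kappa r\log n)^{1/3}\bigr).
$$
For this set, the theorem of Li and Zhang~\cite{LZ} gives $O(n^{-1+\varepsilon})$ for each $\varepsilon>0$.
\end{remark}

To show that~\eqref{main2} cannot be improved, we use the trigonometric basis
$$
e_1=\frac1{\sqrt T},\qquad e_{2j}(t)=\sqrt{\frac2T}\cos\frac{2\pi jt}T,\qquad e_{2j+1}(t)=\sqrt{\frac2T}\sin\frac{2\pi jt}T,
$$
and the sets
$$
K_0=\Bigl\{u\,\Big\vert\,\sum_ii^{2s}u_i^2\le r^2\Bigr\}\subset
K_{1/2}=\Bigl\{u\,\Big\vert\,\sum_{i\ge j}u_i^2\le r^2j^{-2s}\text{ for all }j\ge1\Bigr\}.
$$
The set $K_\gamma$ is of type $(s,r,\gamma)$, and $d_n(K_\gamma)=r(n+1)^{-s}$ in both cases.

\begin{theorem}\label{thm_lower}
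Let $s,r,T,\beta>0$, $\gamma\in\{0,\frac12\}$, and $\kappa=\beta\sqrt T$.
There exist a separable Hilbert space $H$, a unit vector $x_0\in H$, and skew-adjoint operators $A$ and $B$ with $\|B\|=\beta$ such that the reachable set of~\eqref{system} with controls from $K_\gamma$ satisfies
$$
d_n(\RT)=n^{-s-\frac12}\exp\bigl((1+o(1))\Phi_\gamma(n)\bigr)\quad\text{as }n\to\infty .
$$
\end{theorem}

The upper bound is Theorem~\ref{thm_upper} with $M=1$ and $\omega=0$. The lower bound is proved in the next section.

\section{Construction of an extremal system}\label{sec_extremal}

We first construct a system for each large $n$, and then take a direct sum. Throughout this section,
$$
L=\log n,\qquad Q=Q_\gamma(n),\qquad q=\lfloor Q\rfloor,\qquad \eta=q/L,
$$
and $N$ is the least even integer with $N\ge e^{\sqrt L}$. Note that $\log L=o(q)$ and $q\log L=o(\sqrt L)$.

\subsection{A model in the Fock space}

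Let ${\cal F}$ be the symmetric Fock space over $L^2((0,T);{\mathbb C})$, with vacuum $\Omega$, creation operators $\an^*(g)$, and annihilation operators $\an(g)$; see~\cite{Parth}.
We use these operators only for real functions $g$ and only on vectors with finitely many particles.
Recall that the operators $\an^*(g)$ commute with each other and depend linearly on $g$, and that
$$
\an(g)\Omega=0,\qquad [\an(g),\an^*(g')]=\langle g,g'\rangle I,\qquad \|\an^*(g_k)\cdots\an^*(g_1)\Omega\|\le\sqrt{k!}\,\prod_j\|g_j\| .
$$
The vectors $\Omega_S=\prod_{i\in S}\an^*(e_i)\Omega$, indexed by the finite sets $S\subset\mathbb N$, are orthonormal.

For $\|g\|=1$, the space ${\cal F}$ is the orthogonal sum of the eigenspaces of ${\cal N}_g=\an^*(g)\an(g)$, with eigenvalues $0,1,2,\dots$.
Let $\Pi_g$ be the orthogonal projection onto $\ker{\cal N}_g$.
The operator $U_g=\an^*(g)\Pi_g$ extends to a partial isometry from $\ker{\cal N}_g$ onto $\ker({\cal N}_g-I)$.
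These two subspaces are orthogonal, so $B_g=U_g-U_g^*$ is a skew-adjoint operator of norm one.
For a vector $\psi$ with finitely many particles, we have $U_g^*\psi=\Pi_g\an(g)\psi$ and
$$
\|\an^*(g)(I-\Pi_g)\psi\|^2=\langle({\cal N}_g+I)(I-\Pi_g)\psi,\psi\rangle\le2\langle{\cal N}_g\psi,\psi\rangle=2\|\an(g)\psi\|^2 .
$$
Therefore,
\begin{equation}\label{compare}
\|B_g\psi-\an^*(g)\psi\|\le3\|\an(g)\psi\| .
\end{equation}

We define $c_i\ge0$ by $c_i=0$ for $i<N$ and
$$
c_{2j}^2=c_{2j+1}^2=\frac T\Gamma(2j)^{-1-\eta}\quad\text{for }2j\ge N,\qquad \Gamma=2\sum_{2j\ge N}(2j)^{-1-\eta}.
$$
Comparison with an integral gives $N^{-\eta}/\eta\le\Gamma\le1/\eta$. Hence
\begin{equation}\label{ci}
\sum_ic_i^2=T,\qquad T\eta\,i^{-1-\eta}\le c_i^2\le\frac TN\quad\text{for }i\ge N .
\end{equation}
The function $f_\sigma=\sum_ic_ie_i(\sigma)e_i$ has norm one, and it is the $T$-periodic translate of $f_0$ by $\sigma$. Moreover,
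\begin{equation}\label{corr}
\int_0^Tu(\sigma)f_\sigma\,d\sigma=\sum_ic_iu_ie_i,\qquad
\int_0^T\!\!\int_0^T\langle f_\sigma,f_{\sigma'}\rangle^2\,d\sigma\,d\sigma'=\sum_ic_i^4\le\frac{T^2}N .
\end{equation}
The periodic translations by $\sigma$ induce a strongly continuous unitary group on ${\cal F}$, which we write as $e^{-\sigma A}$.
Its generator is skew-adjoint, and $e^{-\sigma A}B_{f_0}e^{\sigma A}=B_{f_\sigma}$.
Let $F_n$ be the endpoint map of~\eqref{system} with this $A$, with $B=\beta B_{f_0}$, and with $x_0=\Omega$. The kernels~\eqref{kernels} become
$$
w_k(\sigma)=\beta^ke^{TA}B_{f_{\sigma_k}}\cdots B_{f_{\sigma_1}}\Omega .
$$

\subsection{Reduction to a homogeneous polynomial}

Consider the map
$$
V(u)=\frac{\beta^q}{q!}\Bigl(\sum_ic_iu_i\,\an^*(e_i)\Bigr)^q\Omega .
$$

\begin{lemma}\label{lem_red}
For all large $n$, we have $d_n(F_n(K_\gamma))\ge d_{2n}(V(K_\gamma))-n^{-s-\frac12}$.
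\end{lemma}

\begin{proof}
For $\sigma_1\le\dots\le\sigma_k$, put $g_j=f_{\sigma_j}$, $\psi_0=\Omega$, and $\psi_j=\an^*(g_j)\psi_{j-1}$. Then
$$
\Delta_k(\sigma):=B_{g_k}\cdots B_{g_1}\Omega-\psi_k=\sum_{j=1}^kB_{g_k}\cdots B_{g_{j+1}}\bigl(B_{g_j}-\an^*(g_j)\bigr)\psi_{j-1}.
$$
By~\eqref{compare} and the commutation relation,
$$
\|\Delta_k(\sigma)\|\le3\sqrt{k!}\sum_{l<j}|\langle f_{\sigma_l},f_{\sigma_j}\rangle| .
$$
The right-hand side is symmetric in $\sigma$, so it also bounds the symmetric extension of $\Delta_k$. By~\eqref{corr},
\begin{equation}\label{Delta}
\|\Delta_k\|_{L^2([0,T]^k)}\le2k^2\sqrt{k!}\;T^{k/2}N^{-1/2}.
\end{equation}

Let $J$ be the orthogonal projection onto the $q$-particle subspace.
Then $J\psi_k=0$ for $k\ne q$. By~\eqref{Pk} and~\eqref{corr}, the kernel $\beta^q\psi_q$ generates the polynomial $V$.
Hence the operator $\tilde F=Je^{-TA}F_n-V$ has the kernels $\beta^kJ\Delta_k$. We denote its coefficients by $\tilde P_k$.

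Fix $\theta'\in(\theta,\frac12)$ and put $p=L^{\theta'}$, so that $p>q$ for large $n$ and $p\log p=o(\log N)$.
For $k\le p$, inequality~\eqref{Delta} gives $\|\tilde P_k\|_\HS\le e^{-p}\kappa^k/k!$ if $n$ is large.
For $k>p$, we have $\|J\Delta_k(\sigma)\|=\|JB_{g_k}\cdots B_{g_1}\Omega\|\le1\le e^{k-p}$.
Thus $\tilde F\in{\cal P}(e^{-p},e\kappa)$. Since Theorem~\ref{thm_rate} is uniform with respect to the operator and to $C$, we get
$$
d_n(\tilde F(K_\gamma))\le n^{-s-\frac12}\exp\bigl(-L^{\theta'}+O(L^\theta)\bigr)\le n^{-s-\frac12}.
$$
It remains to apply~\eqref{rules} to the inclusion $V(K_\gamma)\subset Je^{-TA}F_n(K_\gamma)-\tilde F(K_\gamma)$.
\end{proof}

\begin{lemma}\label{lem_V}
As $n\to\infty$, we have $d_{2n}(V(K_\gamma))\ge n^{-s-\frac12}\exp\bigl((1-o(1))\Phi_\gamma(n)\bigr)$.
\end{lemma}

\begin{proof}
Put $L_*=L-2q\sqrt L=(1-o(1))L$. By Stirling's formula,
\begin{equation}\label{Z}
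Z:=\frac{24\,n\,q!\,(q-1)!}{L_*^{q-1}}=n\Bigl(\frac{q^2}{e^2L}\Bigr)^qe^{o(q)} .
\end{equation}
In particular, $\log Z=L+O(q\log L)$. For large $n$, we therefore have
$$
Z\le n,\qquad \log Z-q\log N-1\ge L_*,\qquad q^2(1+L)^q\le N .
$$
The family ${\cal S}$ of Lemma~\ref{lem_count} then satisfies $q!\,|{\cal S}|\ge8n\,q!-n$, so that $|{\cal S}|\ge4n$.

We define $h_i>0$ by
$$
h_i^2=r^2\eta\,i^{-2s-1-\eta}\quad\text{if }\gamma=0,\qquad h_i^2=r^2\bigl(i^{-2s}-(i+1)^{-2s}\bigr)\quad\text{if }\gamma=\tfrac12 .
$$
For every choice of signs $\epsilon_i=\pm1$, the control $u_\epsilon=\sum_{N\le i\le Z}\epsilon_ih_ie_i$ belongs to $K_\gamma$.
By~\eqref{ci}, in both cases,
$$
\beta^2c_i^2h_i^2\ge(1+1/N)^{-2s-1}(2s)^{2\gamma}\kappa^2r^2(\eta\,i^{-\eta})^{2-2\gamma}\,i^{-2s-2}\quad\text{for }i\ge N .
$$
Let $\delta$ be the minimum of $\prod_{i\in S}\beta c_ih_i$ over $S\in{\cal S}$. Using $Z^\eta\le n^\eta=e^q$, and then~\eqref{Z} and~\eqref{Phi}, we obtain
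$$
\begin{aligned}
\delta^2&\ge e^{-o(q)}\Bigl[(2s)^{2\gamma}\kappa^2r^2\Bigl(\frac q{eL}\Bigr)^{2-2\gamma}\Bigr]^qZ^{-2s-2}\\
&=e^{o(q)}n^{-2s-2}\Bigl[(2s)^{2\gamma}\kappa^2r^2L^{2s+2\gamma}\Bigl(\frac eq\Bigr)^{4s+2+2\gamma}\Bigr]^q
=e^{o(q)}n^{-2s-2}\Bigl(\frac{eQ}q\Bigr)^{2(2s+1+\gamma)q}.
\end{aligned}
$$
Since $q=\lfloor Q\rfloor$, it follows that $\delta\ge n^{-s-1}\exp\bigl((1-o(1))\Phi_\gamma(n)\bigr)$.

Now let the signs be independent and uniformly distributed. For $S\in{\cal S}$,
$$
{\mathbb E}\Bigl[V(u_\epsilon)\prod_{i\in S}\epsilon_i\Bigr]=\Bigl(\prod_{i\in S}\beta c_ih_i\Bigr)\Omega_S,
$$
because only the $q!$ orderings of $S$ contribute.
Let $w+W$ be an affine subspace with $\dim W\le2n$, and let $G$ be the orthogonal projection onto $W^\perp$.
The products $\prod_{i\in S}\epsilon_i$ are orthonormal, and so are the vectors $\Omega_S$. Two applications of Bessel's inequality give
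$$
{\mathbb E}\,\|G(V(u_\epsilon)-w)\|^2\ge\delta^2\sum_{S\in{\cal S}}\|G\Omega_S\|^2\ge\delta^2(|{\cal S}|-2n)\ge2n\delta^2 .
$$
Hence $d_{2n}(V(K_\gamma))\ge\sqrt{2n}\,\delta$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_lower}}

By Lemmas~\ref{lem_red} and~\ref{lem_V},
\begin{equation}\label{single}
d_n(F_n(K_\gamma))\ge n^{-s-\frac12}\exp\bigl((1-o(1))\Phi_\gamma(n)\bigr).
\end{equation}
We take the orthogonal direct sum of the systems constructed for $n=2^l$, $l\ge l_0$, with $l_0$ large.
Its operators are skew-adjoint, and $\|B\|=\beta$.
Let the $l$-th component of $x_0$ be $(\chi/l)\Omega$, where $\chi>0$ is chosen so that $\|x_0\|=1$.
For a large $n$, choose $l$ with $n\le2^l<2n$. Projecting onto the $l$-th summand, we get
$$
d_n(\RT)\ge\frac\chi l\,d_{2^l}\bigl(F_{2^l}(K_\gamma)\bigr).
$$
Since $\log l=o(\Phi_\gamma(n))$ and $\Phi_\gamma(2^l)\sim\Phi_\gamma(n)$, the lower bound follows from~\eqref{single}. \qed

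\begin{remark}
Estimate~\eqref{main2} is also attained for every prescribed $M\ge1$ and $\omega\in\mathbb R$.
The proof of the lower bound uses only~\eqref{compare}, the bound $\|B_g\|\le1$, and covariance under translations.
It therefore remains valid with $U_g$ in place of $B_g$.
After this replacement, $B=(I-\Pi)B\Pi$ and $\|Bx\|=\beta\|\Pi x\|$, where $\Pi$ is the direct sum of the projections $\Pi_{f_0}$.
In the equivalent Hilbert norm $\|x\|_*^2=M^2\|\Pi x\|^2+\|(I-\Pi)x\|^2$, we have $\|e^{tA}\|_*\le M$ and $M\|B\|_*\sqrt T=\kappa$.
Finally, replacing $A$ by $A+\omega I$ multiplies the reachable set by $e^{\omega T}$.
\end{remark}

\section{Application to the Euler--Bernoulli beam}\label{sec_beam}

Consider a simply supported beam of length $\ell$ governed by $w_{tt}+a^2w_{zzzz}=u(t)w_{zz}$, $a>0$.
This is the model of~\cite[Section~5]{ZFB} with the force applied along the whole beam.
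In the modal coordinates derived there, it takes the form~\eqref{system} in $H=\ell^2\times\ell^2$:
\begin{equation}\label{beam}
\dot y_j=\omega_jv_j,\qquad \dot v_j=-\omega_jy_j-\frac{u(t)}a\,y_j,\qquad \omega_j=a\Bigl(\frac{\pi j}\ell\Bigr)^2,\quad j=1,2,\dots
\end{equation}
For $\nu\ge0$, let $H_\nu\subset H$ be the space of states with finite norm $\bigl(\sum_jj^{2\nu}(y_j^2+v_j^2)\bigr)^{1/2}$.

\begin{corollary}\label{cor_beam}
Let $T>0$, $\nu\ge0$, and $\kappa=\sqrt T/a$. For system~\eqref{beam}:
\begin{enumerate}
\item[1)] if $x_0\in H_\nu$ and $K\subset L^2(0,T)$ is bounded, then $d_n(\RT)_H=O(n^{-\nu-\frac12})$; if, moreover, $K$ is of type $(s,r,\gamma)$, then
\begin{equation}\label{smooth}
d_n(\RT)_H\le n^{-s-\nu-\frac12}\exp\bigl((1+o(1))\Phi_\gamma(n)\bigr);
\end{equation}
\item[2)] for each $s\ge0$, there are $x_0\in H_\nu$, a bounded set $K$ with $d_n(K)=O(n^{-s})$, and $c'>0$ such that
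$d_n(\RT)_H\ge c'n^{-s-\nu-\frac12}(\log n)^{-2}$ for all large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~1): the group $e^{tA}$ is isometric on $H_\nu$, and $B$ has norm $1/a$ there. Hence Theorem~\ref{thm_upper} applies in $H_\nu$.
By adding the first $n$ modes to an approximating subspace, we obtain
\begin{equation}\label{embed}
d_{3n}(\RT)_H\le(n+1)^{-\nu}d_n(\RT)_{H_\nu},
\end{equation}
and both assertions follow.

Part~2): let $y_j(0)=p_j:=j^{-\nu-1/2}/\log(j+1)$ and $v_j(0)=0$, so that $x_0\in H_\nu$.
Since $e^{tA}$ rotates the $j$-th mode with angular velocity $\omega_j$, the $y_j$-component of $e^{-TA}P_1u$ equals
$$
\frac{p_j}{2a}\int_0^Tu(t)\sin(2\omega_jt)\,dt .
$$
By Ingham's theorem~\cite{Ingham}, exponentials whose real frequencies are separated by a fixed gap larger than $2\pi/T$ form a Riesz sequence in $L^2((0,T);\mathbb C)$.
Thus, for some $j_0$, the functions $\sin(2\omega_jt)$, $j\ge j_0$, have a biorthogonal Riesz sequence $(g_j)$ in $L^2(0,T)$. The set
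$$
K=\Bigl\{\sum_{j\ge j_0}\zeta_jg_j\,\Big\vert\,\sum_{j\ge j_0}j^{2s}\zeta_j^2\le1\Bigr\}
$$
is bounded, convex, and symmetric, and $d_n(K)=O(n^{-s})$.
The projection of $e^{-TA}P_1K$ onto the coordinates $y_j$, $j\ge j_0$, is an ellipsoid with semi-axes $j^{-s}p_j/(2a)$. Therefore,
\begin{equation}\label{linear}
D_n(P_1K)\ge\frac{(n+j_0)^{-s}p_{n+j_0}}{2a}.
\end{equation}

Let an affine subspace $w+W$ of dimension at most $n$ approximate $\RT$ with error $\delta$, and let $G$ be the orthogonal projection onto $W^\perp$.
For $u\in K$, consider the Taylor polynomial of degree $m$ of $\lambda\mapsto G(F(\lambda u)-w)$.
By~\eqref{class}, its norm on $[-1,1]$ is at most $\delta+C'e^{-m}$, where $C'=C\exp(e\kappa D_0(K))$.
Bernstein's inequality states that $|\varphi'(0)|\le m\max_{[-1,1]}|\varphi|$ for polynomials $\varphi$ of degree at most $m$.
Applied to inner products with unit vectors, it yields $\|GP_1u\|\le m(\delta+C'e^{-m})$. Consequently,
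$$
d_n(\RT)_H\ge m^{-1}D_n(P_1K)-C'e^{-m}.
$$
We conclude by using~\eqref{linear} and taking $m=\lceil(s+\nu+1)\log n\rceil$.
\end{proof}

\section{Application to the Schr\"odinger equation}\label{sec_schr}

The second example of~\cite{ZFB} is
\begin{equation}\label{schr}
i\psi_t=-\psi_{zz}-u(t)\mu(z)\psi,\qquad z\in(0,1),\qquad \psi(t,0)=\psi(t,1)=0,
\end{equation}
with $\mu\ne0$. Here $H=H_0=L^2((0,1);\mathbb C)$, $A\psi=i\psi_{zz}$, and $B\psi=i\mu\psi$.
Let $H_1=H_0^1$ and $H_2=H^2\cap H^1_0$ be the complex Sobolev spaces on $(0,1)$.
We equip $H_\nu$ with the norm $\bigl(\sum_jj^{2\nu}|\langle\psi,\sqrt2\sin(\pi jz)\rangle|^2\bigr)^{1/2}$, for which $e^{tA}$ is isometric.
The operator $B$ is bounded on $H_0$ if $\mu\in L^\infty(0,1)$, and on $H_\nu$, $\nu=1,2$, if $\mu\in H^\nu(0,1)$.
Its norm on $H_0$ is $\|\mu\|_{L^\infty}$; this norm should replace $\|\mu\|_{L^2}$ in~\cite[Section~6]{ZFB}.
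Theorem~\ref{thm_upper} in $H_\nu$, together with~\eqref{embed}, gives the following result.

\begin{corollary}
Let $T>0$, $\nu\in\{0,1,2\}$, $x_0\in H_\nu$, and $\mu\in L^\infty(0,1)\cap H^\nu(0,1)$.
For each bounded $K\subset L^2(0,T)$, the reachable set of~\eqref{schr} satisfies $d_n(\RT)_H=O(n^{-\nu-\frac12})$.
If $K$ is of type $(s,r,\gamma)$, then~\eqref{smooth} holds with $\kappa=\sqrt T\,\|B\|_{H_\nu\to H_\nu}$.
\end{corollary}

We do not claim that these rates are optimal for equation~\eqref{schr}.

\section{Conclusions and future work}

Theorems~\ref{thm_upper} and~\ref{thm_lower} settle, in the worst case and for algebraically decaying widths of the controls, the decay problem raised in~\cite{ZFB}.
They determine the first two terms of the asymptotics of $\log d_n(\RT)$.
The second term depends on more than the widths of the controls: $K_0$ and $K_{1/2}$ have the same widths, but the corresponding powers of $\log n$ are $s/(2s+1)$ and $(2s+1)/(4s+3)$.

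The square integrability of Volterra kernels is the basis of Gramian methods for bilinear systems; see~\cite{Redmann} and, for a treatment in infinite dimensions with Fock spaces,~\cite{BH}.
Logarithmic corrections caused by a tensor power of fixed degree appear in~\cite{Krieg} and in the quadratic example of~\cite{LZ}.
Our argument combines these two effects and lets the degree grow with $n$.
It relies on the Hilbert--Schmidt condition~\eqref{class}, so it does not improve the bounds of~\cite{CD,LZ} for general holomorphic maps.

The extremal system of Section~\ref{sec_extremal} was built for the purpose.
For the beam, we have found the optimal power of $n$, but the exact subpolynomial factor remains open.
Unbounded control operators are also outside the scope of our results.

\end{document}
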